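\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Teq}{\Theta^{=}}
\newcommand{\Tle}{\Theta^{\leq}}
\newcommand{\Tpm}{\Theta^{\pm}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Distribution-free Bayesian Inference on the Hansen--Jagannathan Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which stochastic discount factors can be ruled out when we know only that the $n$ observed vectors of $N$ gross returns are i.i.d.\ and nonnegative? We show that a closed confidence region covers the positivity-constrained Hansen--Jagannathan set uniformly over all distributions if and only if it uniformly covers the larger set that arises when short sales are prohibited. A Dirichlet process prior can make this enlargement by itself. For a product base measure, the two sets coincide with posterior probability one if every marginal has an infinite logarithmic moment, and with probability zero otherwise.

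We then prove a Bernstein--von Mises theorem for the normalized support function of the enlarged set. It is uniform over all distributions of nonnegative returns, with no moment, rank or no-arbitrage condition, provided $N$ and the prior mass are $o(\sqrt n)$. It gives two-sided credible sets for the enlarged set whose asymptotic coverage is uniformly valid once the critical value is given an arbitrarily small floor. The condition on $N$ is necessary for the theorem, and no estimator is uniformly root-$n$ consistent if $N/(\sqrt n\log n)\to\infty$.
\end{abstract}

\section{Introduction}

In an incomplete market the pricing equations $E[MR]=\iota$ identify the stochastic discount factor (SDF) $M$ only partially. Here $R$ collects $N$ gross returns and $\iota$ is a vector of ones. The means and variances of the solutions form the set of Hansen and Jagannathan (1991), hereafter the HJ set. Liao and Simoni (2013) take it as the main application of their Bayesian method for convex identified sets. They give the return distribution a Dirichlet process prior and build a Bayesian credible set (BCS) from the posterior of the support function. Their limit theory concerns a fixed, regular data generating process, for which the prior is eventually irrelevant. They examine uniformity in two examples where the identified set is an interval.

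A nonparametric prior is attractive because it avoids distributional assumptions. This paper asks how much of the HJ bound is left when such assumptions really are avoided, and whether a Dirichlet posterior can find that part.

The theorem of Bahadur and Savage (1956) suggests that nothing is left, and this is correct if $M$ may take either sign. But gross returns are nonnegative, and so are economically meaningful SDFs. A state too rare to be observed can then raise $E[MR]$ by any amount and cannot lower it. The inequality $E[MR]\leq\iota$, familiar from markets without short sales, is therefore a candidate for what survives. We prove that it is exactly what survives. We characterize the Dirichlet priors with product base measure whose posterior makes the same replacement. We also show that Gaussian inference on the resulting set holds uniformly over all distributions, and we find the exact growth of $N$ that this allows.

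There are two strands of closely related work. The first studies sampling error in volatility bounds. Hansen, Heaton and Luttmer (1995) obtain normal limits, also under positivity and short-sale constraints, for fixed $N$ and a fixed process satisfying moment conditions. They allow serial dependence, which we do not. Chernozhukov, Kocatulum and Menzel (2015) cover the whole HJ set, starting from an asymptotically normal estimator of the frontier parameters. Kan and Robotti (2016) give finite-sample distributions for normal returns. Qiu and Otsu (2022) estimate SDFs from a growing number of pricing equations under regularity conditions on the payoffs. The second strand derives bounds under trading frictions; see He and Modest (1995) and Luttmer (1996). The short-sale-constrained set and its dual form come from this literature. In our analysis the same set appears in a frictionless market, for a purely statistical reason.

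Our impossibility argument is of the type used by Bahadur and Savage (1956), Donoho (1988) and Bertanha and Moreira (2020). The logarithmic moment is the condition of Feigin and Tweedie (1989) for a Dirichlet process to have a mean. To our knowledge, the connection of these ideas with short-sale constraints is new, as is a limit theorem for an HJ frontier that is uniform over all distributions of nonnegative returns. The sources of our proof techniques are given where they are used.

Section 2 summarizes the results, and Section 3 describes the model and the prior. Section 4 determines the set that can be learned. Section 5 studies its support function, and Section 6 constructs credible sets. Section 7 gives the limits on the number of assets, and Section 8 concludes. Proofs are in the appendix.

\section{Highlights of the Results}

Throughout, returns are i.i.d.\ and nonnegative.

\subsubsection*{The set that can be learned}
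At every sample size, a closed region has the same worst-case coverage for the positivity-constrained HJ set as for the short-sale-constrained set. Every point outside the latter can be rejected consistently, by a test whose level is valid under all distributions.

\subsubsection*{Role of the prior}
The base measure need not be washed away. With independent log-Cauchy marginals, for example, the posterior HJ set is almost surely the short-sale-constrained set. Such a posterior is generally inconsistent for the true HJ set. It concentrates instead at the set that every uniformly valid region has to cover.

\subsubsection*{Support function}
After a suitable normalization, the support function of the short-sale-constrained set has a bounded influence function, which is a rescaled square of the frontier SDF. The bias of its sample version is at most $(4N+2)/n$ under every distribution. This leads to a uniform Bernstein--von Mises (BvM) theorem and to uniformly valid credible sets when $N$ and the prior mass are $o(\sqrt n)$.

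\subsubsection*{Many assets}
The uniform BvM theorem fails as soon as $N$ is of order $\sqrt n$. For large $N$ with $N\log N\leq n$, no estimator improves the worst-case error term $N/n$ by more than a factor of order $\log N$.

\section{General Setup}

\subsection{The model}

Let $\mathcal F$ be the set of all probability measures on $\R^N_+=[0,\infty)^N$, and let $r$ denote a generic point of $\R^N_+$. We write $Ff=\int f\,dF$ and $\|f\|_F^2=Ff^2$. Vector inequalities are componentwise, $e_j$ is the $j$th unit vector, and $\|F-G\|_{TV}=\sup_B|F(B)-G(B)|$. The letter $C$ denotes absolute constants. The following is our only assumption on the data, and it is maintained throughout.

\begin{assum}
The data $D_n=\{R_i\}_{i=1}^n$, $n\geq2$, are i.i.d.\ from some $F_0\in\mathcal F$.
\end{assum}

We describe an SDF by $\theta=(\mu,v)$, its mean and second moment. The parameter space is $\Theta=\{(\mu,v):\mu\geq0,\ v\geq\mu^2\}$. Inclusions between sets carry over to the usual coordinates through $\sigma^2=v-\mu^2$. Conditioning on $R$ preserves prices and does not increase the second moment, so it suffices to consider functions $M\in L^2(F)$ with $Mr$ integrable. With cl denoting closure, define
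\begin{align*}
\Tpm(F)&=\operatorname{cl}\{(FM,v)\in\Theta:\ FM^2\leq v,\ F(Mr)=\iota\},\\
\Teq(F)&=\operatorname{cl}\{(FM,v)\in\Theta:\ FM^2\leq v,\ F(Mr)=\iota,\ M\geq0\},\\
\Tle(F)&=\operatorname{cl}\{(FM,v)\in\Theta:\ FM^2\leq v,\ F(Mr)\leq\iota,\ M\geq0\}.
\end{align*}
All three are convex, and $\Teq(F)$ is contained in the other two. If $F$ has mean $\bar r$ and nonsingular covariance $\Sigma$, then $\Tpm(F)$ is the region $\sigma^2\geq(\iota-\mu\bar r)^T\Sigma^{-1}(\iota-\mu\bar r)$. Liao and Simoni (2013) study its intersection with a rectangle. The set $\Teq(F)$ is the HJ set with positivity, and $\Tle(F)$ is its counterpart without short sales.

We index directions by $\nu_\lambda=(2\lambda,-\lambda^2)^T$, $0<\lambda<\infty$. They are scaled so that the support function of $\Theta$ equals one. The normalized support function of $\Tle(F)$ is
\[
S_F(\lambda)=\sup_{\theta\in\Tle(F)}\nu_\lambda^T\theta
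=\sup\{F(2m-m^2):\ m\in L^2(F),\ m\geq0,\ F(mr)\leq\lambda\iota\},
\]
where $m=\lambda M$. The dual problem chooses a long-only portfolio $w\in\R_+^N$ to minimize
\[
L_{F,\lambda}(w)=2\lambda\iota^Tw+F(1-w^Tr)_+^2 .
\]
The integrand lies in $[0,1]$ whatever the tails of $F$. As a result, the usual duality holds without any conditions.

\begin{lem}\label{dual}
Let $F,G\in\mathcal F$.
\begin{itemize}
\item[(i)] For $0<\lambda<\infty$, $S_F(\lambda)=\min_{w\geq0}L_{F,\lambda}(w)$. If $w$ is a minimizer, then $m_{F,\lambda}=(1-w^Tr)_+$ attains the supremum above, and $w^TF(m_{F,\lambda}r)=\lambda\iota^Tw$.
\item[(ii)] For every $w\geq0$, $L_{F,\lambda}(w)-S_F(\lambda)\geq\|(1-w^Tr)_+-m_{F,\lambda}\|_F^2$. In particular, $m_{F,\lambda}$ is unique $F$-a.e.
\item[(iii)] Put $S_F(0)=F\{0\}$, $m_{F,0}=1_{\{0\}}$, $S_F(\infty)=1$ and $m_{F,\infty}=1$. Then $S_F$ is continuous and nondecreasing on $[0,\infty]$, and
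$\|m_{F,\lambda}-m_{F,\lambda'}\|_F^2\leq|S_F(\lambda)-S_F(\lambda')|$.
\item[(iv)] $\|S_F-S_G\|_\infty\leq\|F-G\|_{TV}$.
\item[(v)] $\Tle(F)=\{\theta\in\Theta:\nu_\lambda^T\theta\leq S_F(\lambda)\text{ for all }0<\lambda<\infty\}$.
\end{itemize}
\end{lem}

\subsection{Nonparametric prior scheme}

Let $F$ have a Dirichlet process prior with mass $\alpha>0$ and base measure $Q\in\mathcal F$. A posterior draw can be written as
\begin{equation}\label{post}
F=(1-\beta)F^*+\beta\tilde F,\qquad F^*=\sum_{i=1}^n\frac{W_i}{W_1+\dots+W_n}\,\delta_{R_i}.
\end{equation}
Here $\beta\sim\mathrm{Beta}(\alpha,n)$, the $W_i$ are standard exponential, and $\tilde F$ is a draw from the prior. These variables are independent of each other and of the data (Ferguson 1973). The measure $F^*$ is the Bayesian bootstrap. We write $F_n$ for the empirical measure. Unconditional expectations are taken over both the data and the posterior draw.

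\section{The Set That Can Be Learned}

\subsection{Uniform coverage}

Let $\mathcal F^\circ\subset\mathcal F$ consist of the distributions with compact support and nonsingular covariance. Let $P_G$ denote the sampling probability when $F_0=G$.

\begin{thm}\label{honest}
Fix $n$ and $N$. Let $A=A(D_n)$ be a closed subset of $\R^2$ for which the events below are measurable. Then
\begin{align}
\inf_{G\in\mathcal F^\circ}P_G(\Teq(G)\subset A)&=\inf_{G\in\mathcal F}P_G(\Tle(G)\subset A),\label{h1}\\
\inf_{G\in\mathcal F^\circ}P_G(\Tpm(G)\subset A)&=\inf_{G\in\mathcal F}P_G(\Theta\subset A).\label{h2}
\end{align}
\end{thm}

By (\ref{h2}), a uniformly valid $1-\tau$ region for the classical HJ set excludes nothing with probability at least $1-\tau$. This does not contradict results for a fixed $F_0$, but it shows that they cannot be made uniform over $\mathcal F^\circ$. By (\ref{h1}), once positivity is imposed, one can at most hope to exclude the complement of $\Tle(F_0)$. Sections 5 and 6 show that this can be done.

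\begin{remark}
The set $\Tle(F_0)$ retains economic content. Let $R_p$ be the return on a long-only portfolio, with finite positive variance. The inequality $E[MR_p]\leq1$ gives $\sigma\geq(\mu ER_p-1)/\mathrm{sd}(R_p)$, which is the bound behind the equity premium puzzle. What is lost is the further tightening obtained from short positions in the $N$ assets.
\end{remark}

\subsection{A zero--one law for the base measure}

\begin{thm}\label{zeroone}
Suppose $Q=Q_1\otimes\dots\otimes Q_N$.
\begin{itemize}
\item[(i)] If $\int\log(1+x)\,Q_j(dx)=\infty$ for every $j$, then for every data set
\[
P\big(\Teq(F)=\Tle(F)\,\big|\,D_n\big)=1,\qquad P\big(\Tpm(F)=\Theta\,\big|\,D_n\big)=1.
\]
\item[(ii)] If the integral is finite for some $j$, both probabilities are zero for every data set. If also $F_0r_j^2<\infty$, and $F_0$ and the prior are fixed, then the origin has a neighborhood $U$ such that $P(\Tpm(F)\cap U=\emptyset\,|\,D_n)\to^p1$.
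\end{itemize}
\end{thm}

The two replacements in (i) are precisely those of Theorem \ref{honest}. A posterior draw always has infinitely many stick-breaking atoms, whose weights decay geometrically. In case (i), some of them carry returns so large that they absorb pricing errors at no cost in SDF volatility. In case (ii), the posterior HJ set misses the origin, which always belongs to $\Tle(F_0)$.

\section{Bayesian Inference of the Support Function}

From now on $Q\in\mathcal F$ is arbitrary, and we write $m_\lambda=m_{F_0,\lambda}$.

\subsection{Linear representation}

Define the remainder $\rho_\lambda(G)$ by
\[
S_G(\lambda)=S_{F_0}(\lambda)+(G-F_0)m_\lambda^2-\rho_\lambda(G).
\]

\begin{thm}\label{linear}
Let $F_0\in\mathcal F$, $\lambda\in[0,\infty]$, and let $G$ be either $F_n$ or $F^*$. Then $\rho_\lambda(G)\geq0$ and
\[
E\big(\rho_\lambda(G)-18N/n\big)_+^2\leq CN/n^2 .
\]
Moreover, $0\leq S_{F_0}(\lambda)-ES_{F_n}(\lambda)\leq(4N+2)/n$.
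\end{thm}

\begin{remark}
The returns may have no moments, the market may admit arbitrage, and the optimal portfolio may not be unique. A Taylor expansion in $w$ is therefore unavailable. We instead connect $F_0$, $F_n$ and $F^*$ by a single measure-valued martingale. It first deletes points from a very large sample, and then duplicates points of the remaining sample. At each step we repair the optimal SDF without changing any price, at a cost controlled by a leverage score.

Deletion is used by Mak, Morton and Wood (1999) to show that the bias of a sample optimal value is monotone. Duplication is the urn of Blackwell and MacQueen (1973). Leave-one-out bounds of order $N/n$ are known in exp-concave learning under boundedness conditions on the problem; see Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018).
\end{remark}

\subsection{Asymptotic analysis}

We first give a finite-sample concentration bound for the entire support function.

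\begin{thm}\label{rate}
For all $n$, $N$, $\alpha$, $Q$ and $F_0$,
\[
E\|S_{F_n}-S_{F_0}\|_\infty\leq C\Big(\frac1{\sqrt n}+\frac Nn\Big),\qquad
E\|S_F-S_{F_0}\|_\infty\leq C\Big(\frac1{\sqrt n}+\frac{N+\alpha}n\Big).
\]
\end{thm}

Let $\mathbb G_{F_0}$ be the centered Gaussian process on $[0,\infty]$ with covariance $\mathrm{cov}_{F_0}(m_\lambda^2,m_{\lambda'}^2)$. We show in the appendix that it has a continuous version. Let $\mathcal L$ denote a law, and let $d_{BL}$ be the bounded Lipschitz distance between laws on the continuous functions with the supremum norm.

\begin{assum}\label{growth}
The number of assets and the prior may depend on $n$, and $N+\alpha=o(\sqrt n)$.
\end{assum}

\begin{thm}\label{bvm}
Under Assumption \ref{growth},
\begin{align}
\sup_{F_0\in\mathcal F}d_{BL}\Big(\mathcal L\big(\sqrt n(S_{F_n}-S_{F_0})\big),\ \mathcal L(\mathbb G_{F_0})\Big)&\to0,\label{b1}\\
\sup_{F_0\in\mathcal F}E\,d_{BL}\Big(\mathcal L\big(\sqrt n(S_F-S_{F_n})\,|\,D_n\big),\ \mathcal L(\mathbb G_{F_0})\Big)&\to0.\label{b2}
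\end{align}
\end{thm}

For a base measure as in Theorem \ref{zeroone}(i), $S_F$ is almost surely the normalized support function of $\Teq(F)$. Then (\ref{b2}) describes the posterior of the positivity-constrained HJ set itself.

\section{Bayesian Credible Sets}

\subsection{Two-sided BCS}

Following the construction of Liao and Simoni (2013), fix $\tau\in(0,1)$ and let $q_\tau$ be the posterior $1-\tau$ quantile of
\[
J(F)=\sqrt n\,\|S_F-S_{F_n}\|_\infty .
\]
Fix $\eta\geq0$ and put $\epsilon_n=\max(q_\tau,\eta)/\sqrt n$. The floor $\eta$ protects against a degenerate Gaussian limit, much like the uniformity factor of Andrews and Shi (2013). Define
\begin{align*}
A_1&=\Big\{(\mu,v)\in\Theta:\ 2\mu-\lambda v\leq\sup_{\lambda\leq\lambda'<\infty}\frac{S_{F_n}(\lambda')-\epsilon_n}{\lambda'}\ \text{ for all }0<\lambda<\infty\Big\},\\
A_2&=\Big\{(\mu,v)\in\Theta:\ 2\mu-\lambda v\leq\frac{S_{F_n}(\lambda)+\epsilon_n}{\lambda}\ \text{ for all }0<\lambda<\infty\Big\}.
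\end{align*}
These take the place of the Euclidean contraction and envelope.

\begin{lem}\label{sandwich}
If $G\in\mathcal F$ and $\|S_G-S_{F_n}\|_\infty\leq\epsilon_n$, then $A_1\subset\Tle(G)\subset A_2$. Moreover, for $(\mu,v)\in\Theta$ and $t=\sqrt{2\epsilon_nv}$,
\[
(\mu,v)\in A_2\ \Rightarrow\ ((\mu-t)_+,v)\in\Tle(G),\qquad
(\mu+t,v)\in\Tle(G)\ \Rightarrow\ (\mu,v)\in A_1 .
\]
\end{lem}

Hence $P(A_1\subset\Tle(F)\subset A_2\,|\,D_n)\geq1-\tau$ for every data set. For a base measure as in Theorem \ref{zeroone}(i), the pair $(A_1,A_2)$ is thus a two-sided BCS for $\Teq(F)$.

\subsection{Frequentist coverage probability}

Let $\mathcal E_n$ be the event $\|S_{F_n}-S_{F_0}\|_\infty\leq\epsilon_n$. On this event,
\[
A_1\subset\Tle(F_0)\subset A_2\qquad\text{and}\qquad\Teq(F_0)\subset A_2 .
\]

\begin{thm}\label{cover}
Let Assumption \ref{growth} hold. Then $\sup_{F_0}Eq_\tau=O(1)$, and:
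\begin{itemize}
\item[(i)] If $\eta>0$, then $\liminf_{n}\inf_{F_0\in\mathcal F}P_{F_0}(\mathcal E_n)\geq1-\tau$.
\item[(ii)] Let $\sigma_0>0$ satisfy $\sigma_0z_{1-\tau/2}\geq\eta$, where $z_{1-\tau/2}$ is the standard normal quantile. Then $P_{F_0}(\mathcal E_n)\to1-\tau$ uniformly over the $F_0$ with $\sup_\lambda\mathrm{var}_{F_0}(m_\lambda^2)\geq\sigma_0^2$.
\end{itemize}
\end{thm}

\begin{remark}
For $\eta>0$, the set $A_2$ is an asymptotically uniformly valid confidence region for $\Teq(F_0)$. For fixed $F_0$, Lemma \ref{dual}(v) and Theorem \ref{rate} show that it excludes each $\theta\notin\Tle(F_0)$ with probability tending to one. By Theorem \ref{honest}, no uniformly valid closed region does this for any other point. The frequentist guarantee for the inner set $A_1$ refers to $\Tle(F_0)$ only.
\end{remark}

\begin{remark}
There is also an explicit finite-sample test. Changing one observation moves $S_{F_n}(\lambda)$ by at most $1/n$. Fix $\lambda$ in advance, and reject the admissibility of $(\mu,v)$ when
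\[
2\lambda\mu-\lambda^2v>S_{F_n}(\lambda)+\frac{4N+2}n+\sqrt{\frac{\log(1/\tau)}{2n}} .
\]
By Theorem \ref{linear} and McDiarmid's inequality, this test has level $\tau$ for all $n$, $N$ and $F_0$.
\end{remark}

\section{Limits on the Number of Assets}

The growth condition on $N$ in Theorem \ref{bvm} cannot be weakened.

\begin{thm}\label{fail}
If $\limsup N/\sqrt n>0$ and $\alpha=o(\sqrt n)$, then both (\ref{b1}) and (\ref{b2}) fail.
\end{thm}

The counterexample is a complete market of Arrow securities, priced by $M=1$. One might hope to go much further by correcting the bias or changing the prior. The next result limits the possible gain to a logarithmic factor.

\begin{thm}\label{minimax}
There are absolute constants $c>0$ and $N_0$ with the following property. If $N\geq N_0$ and $n\geq N\log N$, then every estimator $\hat S$ satisfies
\[
\sup_{F_0\in\mathcal F}P_{F_0}\Big(|\hat S-S_{F_0}(1)|\geq\frac{cN}{n\log N}\Big)\geq\frac13 .
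\]
\end{thm}

Adding copies of an asset does not change the problem, so a lower bound for fewer assets applies to more assets. Using $\min(N,\lfloor n/\log n\rfloor)$ assets, we see that uniform root-$n$ estimation is impossible if $N/(\sqrt n\log n)\to\infty$.

\section{Conclusion}

For i.i.d.\ nonnegative returns, the part of the HJ bound that can be established without distributional assumptions is the bound without short sales. A Dirichlet prior with independent, sufficiently heavy-tailed base marginals arrives at this bound automatically. With $o(\sqrt n)$ assets, the posterior of its support function is uniformly Gaussian and yields uniformly valid credible sets. We have not treated serial dependence, and the logarithmic gap between Theorems \ref{rate} and \ref{minimax} remains open.

\appendix
\section*{Appendix}

\section{Proofs for Sections 3 and 4}

\begin{proof}[Proof of Lemma \ref{dual}]
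For $z\in\R$ and $b\geq0$ we have $z_+^2-2bz+b^2\geq(z_+-b)^2$. Take $z=1-w^Tr$ with $w\geq0$, and $b=m(r)$ with $m$ feasible at $\lambda$. Integration gives
\begin{equation}\label{weak}
L_{F,\lambda}(w)-F(2m-m^2)\geq\|(1-w^Tr)_+-m\|_F^2 .
\end{equation}
The function $L_{F,\lambda}$ is continuous and coercive on $\R^N_+$, so it has a minimizer $w$. Put $m=(1-w^Tr)_+$. The right derivative in $w_j$ is nonnegative, and monotone convergence gives $F(mr_j)\leq\lambda$. The $t$-derivative of $(1-tw^Tr)_+^2$ is bounded by $2/t$. We may therefore differentiate $L_{F,\lambda}(tw)$ at $t=1$, which gives $w^TF(mr)=\lambda\iota^Tw$. Since $m=m(m+w^Tr)$, it follows that $F(2m-m^2)=L_{F,\lambda}(w)$. Together with (\ref{weak}), this proves (i) and (ii). Part (iv) follows from (i), because the integrand lies in $[0,1]$.

By (i), $S_F$ is concave and nondecreasing on $(0,\infty)$. Its limits at the endpoints follow from
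\[
F\{0\}\leq S_F(\lambda)\leq L_{F,\lambda}(\lambda^{-1/2}\iota),\qquad F([0,\lambda]^N)\leq S_F(\lambda)\leq1 .
\]
For $0\leq\lambda<\lambda'<\infty$, the function $m_{F,\lambda}$ is feasible at $\lambda'$. Applying (\ref{weak}) at a minimizer of $L_{F,\lambda'}$ gives the inequality in (iii). For $\lambda'=\infty$ it is an identity.

For (v), let $(\mu,v)\in\Theta\setminus\Tle(F)$. Some $(a,b)$ satisfies $a\mu+bv>\sup_{\Tle(F)}(a\mu'+bv')$. Since $\{0\}\times[0,\infty)\subset\Tle(F)$, we have $b\leq0$ and $a>0$. The strict inequality survives a small decrease of $b$, so we may take $b<0$. Then $(a,b)$ is a positive multiple of some $\nu_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{honest}]
In both identities the left side is clearly at least the right side. Fix $G\in\mathcal F$ and put $B_k=[0,k]^N$. For large $k$, define
\[
G_k=\Big(1-\frac1k\Big)G(\cdot\,|B_k)+\frac1{k(N+1)}\Big(\delta_0+\sum_{j=1}^N\delta_{k^2e_j}\Big).
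\]
Then $G_k\in\mathcal F^\circ$ and $\|G_k-G\|_{TV}\to0$. Given a finite-valued $M\in L^2(G)$, put
\[
M_k=\frac{G(B_k)}{1-1/k}\,M\ \text{ on }B_k,\qquad
M_k(k^2e_j)=\frac{N+1}{k}\big(1-G(M1_{B_k}r_j)\big).
\]
By construction, $G_k(M_kr)=\iota$.

Suppose either that $M\geq0$ and $G(Mr)\leq\iota$, or that $M$ is a positive constant. In both cases the values $M_k(k^2e_j)$ stay bounded, so $G_kM_k\to GM$ and $G_kM_k^2\to GM^2$. In the first case $M_k\geq0$ as well. Hence the distance from any point of $\Tle(G)$ to $\Teq(G_k)$ tends to zero. So does the distance from any point of $\Theta$ to $\Tpm(G_k)$.

Let $p$ be the left side of (\ref{h1}). Then $P_G(\Teq(G_k)\subset A)\geq p-n\|G_k-G\|_{TV}$. By Fatou's lemma, with $P_G$-probability at least $p$ this inclusion holds for infinitely many $k$. On that event $\Tle(G)\subset A$, because $A$ is closed. This proves (\ref{h1}), and (\ref{h2}) follows in the same way.
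\end{proof}

\begin{proof}[Proof of Theorem \ref{zeroone}]
By Sethuraman (1994), $\tilde F=\sum_k\pi_k\delta_{\xi_k}$ with $\pi_k=V_k\prod_{l<k}(1-V_l)$, where $V_k\sim\mathrm{Beta}(1,\alpha)$ and $\xi_k\sim Q$ are all independent. The strong law gives $k^{-1}\log\pi_k\to-1/\alpha$ almost surely.

(i) Choose $b$ such that $Q_i([0,b])>0$ for all $i$. For each $j$, the events
\[
\{\xi_{kj}>e^{k/\alpha},\ \xi_{ki}\leq b\text{ for all }i\neq j\},\qquad k\geq1,
\]
are independent, and their probabilities have an infinite sum. Almost surely infinitely many occur. Since $\beta>0$, the measure $F$ has, for each $j$, a sequence of atoms $z^{l,j}$ such that
\[
z^{l,j}/z^{l,j}_j\to e_j,\qquad F\{z^{l,j}\}\,(z^{l,j}_j)^2\to\infty\qquad\text{as }l\to\infty .
\]
Fix such an $F$. Let $M\in L^2(F)$ with $Mr$ integrable, and put $u=\iota-F(Mr)$. For large $l$ the system $\sum_jc_{lj}z^{l,j}/z_j^{l,j}=u$ has a solution, and $c_l\to u$. The function
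\[
M_l=M+\sum_{j=1}^N\frac{c_{lj}}{F\{z^{l,j}\}\,z_j^{l,j}}\,1_{\{z^{l,j}\}}
\]
satisfies $F(M_lr)=\iota$ and $\|M_l-M\|_F\to0$. If $M\geq0$ and all components of $u$ are positive, then $M_l\geq0$ for large $l$.

Apply this to $(1-\delta)M$, where $M\geq0$ and $F(Mr)\leq\iota$, and let $\delta\downarrow0$. This gives $\Tle(F)\subset\Teq(F)$. Apply it to $\mu1_{[0,k]^N}$ with $\mu>0$, and let $k\to\infty$. This gives $\Tpm(F)=\Theta$.

(ii) Now $k^{-1}\log(1+\xi_{kj})\to0$ almost surely, so $\tilde Fr_j^2$ and $Fr_j^2$ are finite. By the Cauchy--Schwarz inequality,
\[
\Teq(F)\subset\Tpm(F)\subset\{(\mu,v):v\,Fr_j^2\geq1\}.
\]
These sets miss the origin, which belongs to $\Tle(F)$ and to $\Theta$. If $F_0r_j^2<\infty$, then (\ref{post}) and the law of large numbers give $Fr_j^2\to^pF_0r_j^2$. This proves the last claim.
\end{proof}

\section{Proofs for Section 5}

\subsection{Deleting or duplicating one point}

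Fix $0<\lambda<\infty$ and omit it from the notation in this subsection. Let $G=k^{-1}\sum_{l=1}^k\delta_{z_l}$, where $k\geq2$ and the points $z_l\in\R_+^N$ need not be distinct. Let $w$ minimize $L_G$, and define
\[
G_i^\pm=\frac{kG\pm\delta_{z_i}}{k\pm1},\qquad\gamma_i^\pm=L_{G_i^\pm}(w)-S_{G_i^\pm}.
\]

\begin{lem}\label{step}
For either sign, $0\leq\gamma_i^\pm\leq2/k$ and $k^{-1}\sum_i\gamma_i^\pm\leq(4N+2)/k^2$.
\end{lem}

\begin{proof}
The first claim follows from $\|G_i^\pm-G\|_{TV}\leq1/k$.

Put $a_l=(1-w^Tz_l)_+\in[0,1]$. Let $H$ be the orthogonal projection of $\R^k$ onto the column space of the $k\times N$ matrix with rows $a_lz_l^T$. Put $h_i=H_{ii}=\sum_lH_{li}^2$, so that $\sum_ih_i\leq N$.

Let $G'=\sum_lg_l\delta_{z_l}$ be a probability measure. Suppose that $x\in\R^k$ satisfies $Hx=0$ and $x_l\geq-1$ for all $l$, with $x_l=-1$ whenever $g_l=0$. We claim that
\begin{equation}\label{repair}
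L_{G'}(w)-S_{G'}\leq\sum_{l:g_l>0}\frac1{g_l}\Big(\frac{1+x_l}k-g_l\Big)^2 .
\end{equation}
Consider the state prices $y_l=a_l(1+x_l)/k\geq0$. Since $Hx=0$, we have $\sum_ly_lz_l=G(m_Gr)$. By Lemma \ref{dual}(i), $\sum_ly_lz_l\leq\lambda\iota$ and $\sum_ly_lw^Tz_l=\lambda\iota^Tw$. In what follows, sums run over $g_l>0$. The inequality $g_lt_+^2\geq2y_lt-y_l^2/g_l$ gives, for every $\tilde w\geq0$,
\[
L_{G'}(\tilde w)\geq\sum(2y_l-y_l^2/g_l).
\]
Because $y_l=y_l(a_l+w^Tz_l)$, the right side equals
\[
2\lambda\iota^Tw+\sum(2y_la_l-y_l^2/g_l)=L_{G'}(w)-\sum(y_l-g_la_l)^2/g_l .
\]
Since $a_l\leq1$, (\ref{repair}) follows.

\emph{Duplication.} Here $g_l=(1+1_{\{l=i\}})/(k+1)$. Take $x=e_i-He_i$, which is allowed because $|H_{li}|\leq1$. Then $(1+x_l)/k-g_l=(g_l-H_{li})/k$, so
\[
\gamma_i^+\leq\frac{2+2(k+1)h_i}{k^2}.
\]
The average over $i$ is at most $(3N+2)/k^2$.

\emph{Deletion.} Here $g_i=0$ and $g_l=1/(k-1)$ for $l\neq i$. If $h_i\leq1/2$, take $x=-(e_i-He_i)/(1-h_i)$. Then $x_i=-1$ and $\sum_{l\neq i}x_l^2=h_i/(1-h_i)\leq2h_i\leq1$, so $x$ is allowed. Therefore
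\[
\gamma_i^-\leq\frac{k-1}{k^2}\sum_{l\neq i}\Big(x_l-\frac1{k-1}\Big)^2\leq\frac{4h_i}k+\frac2{k^2}.
\]
If $h_i>1/2$, the final bound follows from $\gamma_i^-\leq2/k$. Averaging over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
The remainder vanishes at $\lambda\in\{0,\infty\}$, so let $0<\lambda<\infty$. Let $w_0$ be the minimizer that defines $m=m_{F_0}$. Then $\rho(G)=L_G(w_0)-S_G\in[0,2]$, and Lemma \ref{dual}(ii) gives
\begin{equation}\label{self}
G(m^2-m_G^2)^2\leq4\|m-m_G\|_G^2\leq4\rho(G).
\end{equation}

Let $F_K$ be the empirical measure of $K>n$ draws from $F_0$. For every distribution, the minimizers lie in the compact set $\{w\geq0:2\lambda\iota^Tw\leq1\}$. The integrand is bounded and continuous in $w$. The uniform law of large numbers therefore gives $\rho(F_K)\to0$ almost surely. Hence $\delta_K=(E\rho(F_K)^2)^{1/2}\to0$ as $K\to\infty$.

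Starting from these $K$ points, delete a uniformly chosen point repeatedly until $n$ remain. The survivors are i.i.d.\ from $F_0$, and we identify them with the data. Then duplicate a uniformly chosen point of the current list repeatedly until there are $K$ points again. Let $k$ denote the size of the list before a step. The sum of $k^{-2}$ is at most $1/n$ over the deletions, and at most $2/n$ over the duplications.

A step from $G$ to $G'=G_i^\pm$ satisfies $S_{G'}=S_G+(G'-G)m_G^2-\gamma$, with $\gamma=\gamma_i^\pm$. Thus
\[
\rho(G')-\rho(G)=\zeta+\gamma,\qquad\zeta=\pm\frac{(\delta_{z_i}-G)(m^2-m_G^2)}{k\pm1}.
\]
Let $E'$ denote expectation given the past. By (\ref{self}) and Lemma \ref{step},
\[
E'\zeta=0,\qquad E'\zeta^2\leq\frac{16\rho(G)}{k^2},\qquad E'\gamma\leq\frac{4N+2}{k^2},\qquad E'\gamma^2\leq\frac{12N}{nk^2}.
\]
Summing over the deletions gives $E\rho(F_n)\leq\delta_K+(4N+2)/n$. Letting $K\to\infty$ proves the bound on the bias.

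The sum of $E'\gamma$ over all steps is at most $18N/n$. So at every stage $E\rho(G)\leq\delta_K+18N/n$, and
\[
\rho(G)\leq\rho(F_K)+18N/n+Z,
\]
where $Z$ is the martingale with increments $\zeta+\gamma-E'\gamma$. Its second moment satisfies
\[
EZ^2\leq\frac3n\Big(32\big(\delta_K+18N/n\big)+24N/n\Big).
\]
Hence $E(\rho(G)-18N/n)_+^2\leq CN/n^2+o(1)$ as $K\to\infty$, at every stage. This proves the claim for $F_n$.

The duplication phase is a P\'olya urn started from one copy of each observation. Its proportions converge almost surely to a Dirichlet$(1,\dots,1)$ vector independent of the data. Since $\rho$ is bounded and continuous in total variation, the claim for $F^*$ follows from the bound at the last stage.
\end{proof}

\subsection{From one direction to all directions}

Write $s=S_{F_0}$. For $0<u<1$, put $\lambda(u)=\min\{\lambda\geq0:s(\lambda)\geq u\}$, and put $\lambda(0)=0$ and $\lambda(1)=\infty$. Then $s(\lambda(u))=\max(u,s(0))$. Let $f_u=m_{\lambda(u)}^2$. By Lemma \ref{dual}(iii),
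\begin{equation}\label{incr}
\|f_u-f_{u'}\|_{F_0}^2\leq4|u-u'|,\qquad f_1=1,\qquad m_\lambda^2=f_{s(\lambda)}\quad F_0\text{-a.e.}
\end{equation}
Let $B$ be the centered Gaussian process on $[0,1]$ with covariance $\mathrm{cov}_{F_0}(f_u,f_{u'})$. By Kolmogorov's criterion it has a continuous version, and we may take $\mathbb G_{F_0}=B\circ s$. As $B$ is constant on $[0,s(0)]$, we have $\|\mathbb G_{F_0}\|_\infty=\|B\|_\infty$.

Let $G=\sum_ip_i\delta_{R_i}$ be $F_n$ or $F^*$. In both cases the weights are independent of the data, and $Ep_i^4\leq24/n^4$. Expanding the fourth power given the weights shows that, for $|f|\leq1$,
\begin{equation}\label{four}
E\big((G-F_0)f\big)^4\leq C\big(\|f\|_{F_0}^4/n^2+\|f\|_{F_0}^2/n^3\big).
\end{equation}
Fix an integer $1\leq I\leq n$. Let $X_G$ be the piecewise linear process on $[0,1]$ with $X_G(j/I)=\sqrt n(G-F_0)f_{j/I}$ for $0\leq j\leq I$. Distinct grid points are at least $1/n$ apart. So (\ref{incr}) and (\ref{four}) give, first on the grid and then everywhere by interpolation,
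\begin{equation}\label{kolm}
E|X_G(u)-X_G(u')|^4\leq C|u-u'|^2,\qquad X_G(1)=0 .
\end{equation}
By Kolmogorov's criterion, $E\|X_G\|_\infty\leq C$, and the laws of all these processes form a tight family.

Given $\lambda$, take $j=\min(\lfloor Is(\lambda)\rfloor,I-1)$. Then $\lambda(j/I)\leq\lambda\leq\lambda((j+1)/I)$, and $s$ varies by at most $1/I$ on this interval. Both $S_G$ and $s$ are nondecreasing, so
\[
\|\sqrt n(S_G-s)-X_G\circ s\|_\infty\leq\frac{\sqrt n}I+\sqrt n\max_j\rho_{\lambda(j/I)}(G)+\max_j\big|X_G\big(\tfrac{j+1}I\big)-X_G\big(\tfrac jI\big)\big| .
\]
By Theorem \ref{linear}, $E\max_j\rho_{\lambda(j/I)}(G)\leq18N/n+C\sqrt{IN}/n$. By (\ref{kolm}), the last maximum has mean at most $CI^{-1/4}$. Hence
\begin{equation}\label{approx}
E\|\sqrt n(S_G-s)-X_G\circ s\|_\infty\leq C\Big(\frac{\sqrt n}I+\frac N{\sqrt n}+\sqrt{\frac{IN}n}+I^{-1/4}\Big).
\end{equation}
Finally, (\ref{post}) and Lemma \ref{dual}(iv) give
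\begin{equation}\label{prior}
E\|S_F-S_{F^*}\|_\infty\leq E\beta\leq\alpha/n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{rate}]
Take $I=\lceil\sqrt n\rceil$. The right side of (\ref{approx}) is then at most $C(1+N/\sqrt n)$. Combine this with $E\|X_G\|_\infty\leq C$ and (\ref{prior}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{bvm}]
Take $I=\lceil n^{3/4}N^{-1/2}\rceil$, so that the right side of (\ref{approx}) tends to zero. Let $F_0$ vary arbitrarily with $n$, and write $B_n$ for the corresponding process $B$. It suffices to show that every subsequence has a further subsequence along which the two distances tend to zero.

By (\ref{incr}), the covariance kernels of the $B_n$ are bounded and equicontinuous, and their laws are tight. Pass to a subsequence along which the kernels converge uniformly. Then $B_n$ converges in law to a continuous centered Gaussian process $B_\infty$.

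Put $Y=X_{F^*}-X_{F_n}$. Define $Y'$ in the same way, from the same data and independent weights $W_i'$. Let $\bar f_u$ be the linear interpolant of the functions $f_{j/I}-F_0f_{j/I}$. It is bounded by one, and its $L^2(F_0)$ distance from $f_u-F_0f_u$ is at most $2I^{-1/2}$. Since $n^{-1}\sum_iW_i\to^p1$,
\[
\big(X_{F_n}(u),Y(u),Y'(u)\big)=\frac1{\sqrt n}\sum_{i=1}^n(1,W_i-1,W_i'-1)\,\bar f_u(R_i)+o_p(1).
\]
By Lyapunov's theorem and tightness, $(X_{F_n},Y,Y')$ converges in law to three independent copies of $B_\infty$.

We now use the two-copy argument of Hoeffding (1952). For bounded continuous $\varphi$,
\[
E\big[E(\varphi(Y)|D_n)^2\big]=E[\varphi(Y)\varphi(Y')]\to(E\varphi(B_\infty))^2,
\]
and so $E(\varphi(Y)|D_n)\to^pE\varphi(B_\infty)$. Applying this to a countable convergence-determining class gives $d_{BL}(\mathcal L(Y|D_n),\mathcal L(B_\infty))\to0$ in probability, hence in mean.

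We may replace $B_\infty$ by $B_n$ in this conclusion and in the one for $X_{F_n}$. The map $x\mapsto x\circ s$ is 1-Lipschitz. Now (\ref{approx}) and (\ref{prior}) give (\ref{b1}) and (\ref{b2}).
\end{proof}

\section{Proofs for Section 6}

\begin{proof}[Proof of Lemma \ref{sandwich}]
The function $S_G(\lambda)/\lambda=\sup_{\Tle(G)}(2\mu-\lambda v)$ is nonincreasing. With Lemma \ref{dual}(v), this gives the two inclusions.

If $v=0$, the implications hold because the origin lies in $A_1$. If $v>0$, put $\lambda'=\lambda+t/v$, so that $2\epsilon_n/\lambda'\leq t$. For $(\mu,v)\in A_2$,
\[
2\mu-\lambda v-t=2\mu-\lambda'v\leq\frac{S_G(\lambda')+2\epsilon_n}{\lambda'}\leq\frac{S_G(\lambda)}\lambda+t .
\]
Since $(0,v)\in\Tle(G)$ in any case, this proves the first implication. For $(\mu+t,v)\in\Tle(G)$,
\[
\frac{S_{F_n}(\lambda')-\epsilon_n}{\lambda'}\geq\frac{S_G(\lambda')}{\lambda'}-t\geq2(\mu+t)-\lambda'v-t=2\mu-\lambda v,
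\]
which proves the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cover}]
Markov's inequality gives $q_\tau\leq E(J(F)|D_n)/\tau$. So $Eq_\tau$ is bounded, by Theorem \ref{rate}.

Take any sequence of true distributions, and pass to a subsequence as in the proof of Theorem \ref{bvm}. Put $T=\|B_\infty\|_\infty$. Then $\sqrt n\|S_{F_n}-S_{F_0}\|_\infty$ converges in law to $T$. The posterior law of $J(F)$ converges to the same limit in probability.

If $T=0$ almost surely and $\eta>0$, then $P_{F_0}(\mathcal E_n)\to1$. If $T$ is not almost surely zero, it is the norm of a nonzero centered Gaussian element of a separable Banach space. Its distribution function is then continuous, and strictly increasing on $[0,\infty)$ (Davydov, Lifshits and Smorodina 1998, Section 11). Hence $q_\tau$ converges in probability to the $1-\tau$ quantile $t_\tau$ of $T$, and
\[
P_{F_0}(\mathcal E_n)\to P(T\leq\max(t_\tau,\eta))\geq1-\tau .
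\]
This proves (i). In case (ii), uniform convergence of the kernels gives a $u$ with $\mathrm{var}\,B_\infty(u)\geq\sigma_0^2$. Then $t_\tau\geq\sigma_0z_{1-\tau/2}\geq\eta$, and the limit equals $1-\tau$.
\end{proof}

\section{Proofs for Section 7}

\begin{proof}[Proof of Theorem \ref{fail}]
Work along a subsequence on which $N\geq d=\lceil c\sqrt n\rceil$ for some $c>0$. Let the first $d$ returns be uniformly distributed on $\{de_1,\dots,de_d\}$, and let the other assets copy the first. If $G$ gives mass $x_j/d$ to the $j$th state, the optimal $m$ in that state is $\min(1,\lambda/x_j)$. Under $F_0$ this is constant across states, so $\mathbb G_{F_0}=0$ and $S_{F_0}(1/2)=3/4$. If all $x_j\geq1/2$, then
\[
S_G(1/2)=\frac34-\frac1{4d}\sum_{j=1}^d\frac{(x_j-1)^2}{x_j}.
\]
Let $G=\sum_ip_i\delta_{R_i}$ be $F_n$ or $F^*$. By (\ref{four}), $\sum_jE(x_j-1)^4=O(d^3/n^2)$, so $\max_j|x_j-1|\to^p0$. Also,
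\[
\frac1d\sum_j(x_j-1)^2=(d-1)\sum_ip_i^2+d\sum_{i\neq i'}p_ip_{i'}\big(1_{\{R_i=R_{i'}\}}-1/d\big).
\]
Given the weights, the last term has mean zero and variance at most $2d(\sum_ip_i^2)^2$. It is thus negligible relative to the first term. Now $n\sum_ip_i^2$ equals $1$ for $F_n$ and tends in probability to $2$ for $F^*$. With (\ref{prior}), both $\sqrt n(S_{F_n}-S_{F_0})(1/2)$ and $\sqrt n(S_F-S_{F_n})(1/2)$ tend in probability to $-c/4\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
We use the moment-matching method of Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Wu and Yang (2016). Put $\ell=\lceil2\log N\rceil$ and $\delta^2=e^{-3}\ell N/n$. For $N\geq3$ we have $\delta\leq1/2$.

For $u\in[-1,1]^N$, define $F_u$ as follows. Choose a label $j$ uniformly from $\{1,\dots,N\}$. Set $R=2Ne_j$ with probability $(1+\delta u_j)/2$, and $R=0$ otherwise. At $\lambda=1$, the optimal $m$ equals $1$ at the origin and $\min(1,1/(1+\delta u_j))$ at $2Ne_j$. Therefore
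\begin{equation}\label{func}
1-S_{F_u}(1)=\frac{\delta^2}{2N}\sum_{j=1}^N\psi(u_j),\qquad\psi(x)=\frac{x_+^2}{1+\delta x}\in[0,1].
\end{equation}

\emph{Two priors.} Let $\kappa$ be the image under $x=\sin\omega$ of the signed measure
\[
\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)\sin((2\ell+k)\omega)\,\frac{d\omega}{2\pi},\qquad-\pi\leq\omega\leq\pi .
\]
The sum is the Fej\'er kernel times $\sin(2\ell\omega)$, so $|\kappa|$ has mass at most one. All its frequencies exceed $\ell$, so $\kappa$ annihilates polynomials of degree at most $\ell$. The $k$th sine coefficient of $\sin\omega\,|\sin\omega|$ is $-8/(\pi k(k^2-4))$ for odd $k$, and zero for even $k$. Since $x_+^2=(x^2+x|x|)/2$, it follows that $|\int x_+^2\,d\kappa|\geq c_1\ell^{-2}$ for an absolute constant $c_1>0$.

The measure $(1+\delta x)\kappa(dx)$ annihilates polynomials of degree less than $\ell$. Its positive and negative parts therefore have equal mass, which is at most one. Adding the same atom at zero to each gives probability measures $\Pi_+$ and $\Pi_-$ on $[-1,1]$. Their moments of order less than $\ell$ agree, and $|\Pi_+\psi-\Pi_-\psi|\geq c_1\ell^{-2}$.

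Draw the $u_j$ i.i.d.\ from $\Pi_+$ or from $\Pi_-$. By (\ref{func}), the two prior means of $S_{F_u}(1)$ differ by
\[
\Delta\geq\frac{c_1\delta^2}{2\ell^2}\geq\frac{c_2N}{n\log N}.
\]
By Chebyshev's inequality, $S_{F_u}(1)$ is within $\Delta/4$ of its prior mean except with probability $O(\ell^4/N)$.

\emph{Indistinguishability.} We may reveal the labels, whose law is the same under both priors. Let $n_j$ observations have label $j$, and code their outcomes by signs $\varepsilon_i$. Given the labels, the groups are independent. The signs in group $j$ have density $\int\prod_i(1+\delta x\varepsilon_i)\,\Pi_\pm(dx)$ with respect to fair signs. Products of distinct fair signs are orthonormal. Hence the difference of the two densities has squared $L^2$ norm at most $4\sum_{k\geq\ell}\binom{n_j}k\delta^{2k}$.

Since $E\binom{n_j}k\leq(n/N)^k/k!$, the total variation distance between the two marginal laws of the data is at most
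\[
N\Big(\sum_{k\geq\ell}\frac{(e^{-3}\ell)^k}{k!}\Big)^{1/2}\leq N\Big(\sum_{k\geq\ell}e^{-2k}\Big)^{1/2}\leq\frac{\sqrt2}N .
\]
Consider the test that selects the prior whose mean is closer to $\hat S$. Under one of the two priors it errs with probability at least $1/2-1/N$. Under that prior, $|\hat S-S_{F_u}(1)|\geq\Delta/4$ with probability at least $1/2-O(\ell^4/N)$. This exceeds $1/3$ for large $N$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81.

Bahadur, R. and Savage, L. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.

Bertanha, M. and Moreira, M. (2020). Impossible inference in econometrics: theory and applications. \emph{J. Econometrics} 218.

Blackwell, D. and MacQueen, J. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} 1.

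Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39.

Chernozhukov, V., Kocatulum, E. and Menzel, K. (2015). Inference on sets in finance. \emph{Quant. Econ.} 6.

Davydov, Y., Lifshits, M. and Smorodina, N. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

Donoho, D. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16.

Feigin, P. and Tweedie, R. (1989). Linear functionals and Markov chains associated with Dirichlet processes. \emph{Math. Proc. Cambridge Philos. Soc.} 105.

Ferguson, T. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1.

Gonen, A. and Shalev-Shwartz, S. (2018). Average stability is invariant to data preconditioning: implications to exp-concave empirical risk minimization. \emph{J. Mach. Learn. Res.} 18.

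Hansen, L., Heaton, J. and Luttmer, E. (1995). Econometric evaluation of asset pricing models. \emph{Rev. Financ. Stud.} 8.

Hansen, L. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. \emph{J. Polit. Econ.} 99.

He, H. and Modest, D. (1995). Market frictions and consumption-based asset pricing. \emph{J. Polit. Econ.} 103.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23.

Kan, R. and Robotti, C. (2016). The exact distribution of the Hansen--Jagannathan bound. \emph{Management Sci.} 62.

Koren, T. and Levy, K. (2015). Fast rates for exp-concave empirical risk minimization. \emph{Adv. Neural Inf. Process. Syst.} 28.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

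Liao, Y. and Simoni, A. (2013). Semi-parametric Bayesian partially identified models based on support function. arXiv:1212.3267.

Luttmer, E. (1996). Asset pricing in economies with frictions. \emph{Econometrica} 64.

Mak, W., Morton, D. and Wood, R. (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Oper. Res. Lett.} 24.

Qiu, C. and Otsu, T. (2022). Information theoretic approach to high-dimensional multiplicative models: stochastic discount factor and treatment effect. \emph{Quant. Econ.} 13.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62.

\endgroup
\end{document}
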